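# Limits of best linear estimation from curves and derivatives under stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves and their derivatives are sometimes measured separately. For linear models with such responses, Aletti, May and Tommasi stated a Gauss–Markov theorem for closed linear operators with values in the Sobolev space $H^1$. We show that, on an interval, the Gauss–Markov bound is not attained for standard error models, and we determine how closely it can be approached. If the two errors are stationary, mean-square continuous and uncorrelated, and the derivative error is nondegenerate, no bounded best linear unbiased estimator exists. For possibly correlated errors of Matérn type, with index $\nu\ge 1/2$, a closed one exists only if the derivative data are useless. For all other errors of this type, the best unbiased linear estimator of norm at most $L$ misses the bound by order $L^{-1/\nu}$. If these errors are Gaussian and white measurement noise of level $\epsilon$ is added, the minimax $L^2$ risk over all estimators misses the corresponding bound by order $\epsilon^{2/(2\nu+1)}$. The exact constants are obtained in both cases.

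## 1. Introduction

In many experiments a quantity and its rate of change are recorded by different instruments. Aletti et al. (2016) studied linear regression with functional responses of this kind. They regard each observation as an element of $L^2\times L^2$ and each coefficient as an element of $H^1$, and they call an estimator linear when it is a closed linear operator of the data. Their main theorem asserts that a best linear unbiased estimator (BLUE) exists.

The continuity of an estimator matters here, because the curves are reconstructed by smoothing. The norm of a bounded estimator is the largest factor by which it amplifies a reconstruction error. Closedness is a much weaker requirement. It rules out that the data converge while the estimates converge to a wrong limit. We ask whether the Gauss–Markov bound can be reached under either requirement, and what stability costs when it cannot. The covariance is known throughout.

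That optimal linear procedures in Hilbert space can be unbounded is well known. See Morley (1979) for Gauss–Markov estimation, Mandelbaum (1984) for measurable linear estimators, and Corach et al. (2001) and Klebanov et al. (2021) for the abstract range condition that governs boundedness. Kneip and Liebl (2020) showed that the optimal extrapolation of a partially observed curve is generally not Hilbert–Schmidt. Winkle (2026) gave a stationary example in which it is unbounded on continuous functions. For regression with finitely many parameters, the theory begun by Grenander (1950) leads to weights with atoms at the endpoints. Dette et al. (2019) computed these weights for many kernels and observed that atoms are the rule. To our knowledge, these works neither decide existence for the model with curves and derivatives nor quantify the loss that stability imposes.

We prove four results on an arbitrary interval $[0,T]$.

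1. There is no bounded BLUE for any pair of uncorrelated stationary errors with continuous covariances, provided that the derivative error is nondegenerate. No spectral regularity is needed (Theorem 1).
2. For errors of Matérn type (Definition 2), which may be correlated, a closed BLUE exists if and only if least squares on the curves alone is already best (Theorem 2).
3. For the same errors, we find the exact asymptotic excess variance of the best unbiased linear estimator of norm at most $L$ (Theorem 3).
4. For Gaussian errors of this type with small measurement noise, we find the exact asymptotic excess of the minimax risk. Biased and nonlinear estimators are allowed (Theorem 4).

In particular, Theorem 3 of Aletti et al. (2016) cannot hold with their definition of a linear estimator, even for two independent Ornstein–Uhlenbeck errors. Its optimality conclusion survives for a mean-square limit of linear estimators (Lemma 1). Results 3 and 4 show that smoother errors make this limit harder to approach.

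Some of the tools are classical. The description of endpoint singularities follows the factorization method of Eskin (1981). The half-line computation is a Szegő-type argument (Dym and McKean, 1976), and related small-noise formulas for interpolation appear in Stein (1999, Chapter 3). Lemma 3 is in the spirit of the integration by parts formulas of Grubb (2016), but holds for every continuous positive definite kernel.

Section 2 presents the model and the bound. Section 3 treats existence and Section 4 the cost of stability. Section 5 works out an example, and Section 6 is a summary. The proofs are in Appendix A.

## 2. Model description and the Gauss–Markov bound

Let $\tau=[0,T]$, $\mathbf L^2=L^2(\tau)\times L^2(\tau)$ and $H^1=H^1(\tau)$. The map $Ja=(a,a')$ is an isometry of $H^1$ into $\mathbf L^2$. Its adjoint $J^*$ sends a couple to its Riesz representative in the sense of Aletti et al. (2016), and
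$$\ker J^*=\{(g',g):g\in H_0^1\},$$
where $H^1_0$ consists of the functions vanishing at $0$ and $T$.

The model is
$$y_{ij}=J(F\boldsymbol\beta)_i+\alpha_i+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,r.\tag{1}$$
Here $F$ is an $n\times p$ matrix of rank $p$ and $\boldsymbol\beta\in(H^1)^p$. The $\alpha_i$ and the $\varepsilon_{ij}$ are two independent i.i.d. families of centred, square-integrable elements of $\mathbf L^2$.

**Definition 1.** A *closed estimator* is a square-integrable statistic $\mathbf B=\mathbf C(y)$, where $\mathbf C$ is a closed linear operator into $(H^1)^p$ whose domain contains the data almost surely for every $\boldsymbol\beta$. It is *bounded* if $\mathbf C$ is bounded on $(\mathbf L^2)^{nr}$. A *closed (bounded) BLUE* is a closed (bounded) unbiased estimator that minimizes $E\|\gamma^T(\mathbf B-\boldsymbol\beta)\|_{H^1}^2$ in its class for every $\gamma\in\mathbb R^p$.

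A strong BLUE in the sense of Aletti et al. (2016) is in particular a BLUE, so our negative results cover it too.

Fix $\gamma\ne0$, and put $\theta=\gamma^T\boldsymbol\beta$ and $m=F(F^TF)^{-1}\gamma$. With $\bar y_i=r^{-1}\sum_jy_{ij}$, let
$$Y=\sum_i m_i\bar y_i=J\theta+\mathbf e,\qquad \mathbf e=(e_1,e_2).\tag{2}$$
The covariance operator $R$ of $\mathbf e$ is $|m|^2$ times that of $\bar y_i$. The assumptions below therefore do not depend on $\gamma$. The functional least squares estimator $\widehat{\boldsymbol\beta}$ of Aletti et al. (2016) is bounded and satisfies $\gamma^T\widehat{\boldsymbol\beta}=J^*Y$. Least squares on the curves alone gives the first component $Y_1$.

For $u\in\mathbf L^2$ and $g\in H_0^1$, write
$$e(u)=\langle u,\mathbf e\rangle,\qquad z(g)=e(g',g)=\langle(g',g),Y\rangle .$$
Thus $z=e_2-e_1'$ is the observable discrepancy between the two sources. Let $\mathcal Z$ be the mean-square closure of the variables $z(g)$, and let $P$ be the orthogonal projection onto $\mathcal Z$. Applying $P$ coordinatewise, define
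$$U=J^*\mathbf e-PJ^*\mathbf e,\qquad V(O)=E\|OU\|^2,$$
where $O$ is a bounded operator from $H^1$ into a Hilbert space. We call $V(O)$ the *Gauss–Markov bound*. It is the risk of the statistic $\theta^*=\theta+U$, which is a mean-square limit of bounded unbiased estimators.

Finally, let
$$\mathcal A=\{J^*u:\ u\in\mathbf L^2,\ e(u)\perp\mathcal Z\}.$$
This is the set of $a$ for which $\langle a,\theta^*\rangle_{H^1}$ is a continuous functional of the data.

**Lemma 1.**

a) *Every closed unbiased estimator satisfies $E\|O(\gamma^T\mathbf B-\theta)\|^2\ge V(O)$.*

b) *If a bounded BLUE exists, then $\mathcal A=H^1$. If a closed BLUE exists, then $\mathcal A$ is dense in $H^1$.*

## 3. Non-existence of the BLUE

### 3.1. General stationary errors

Functions on $\tau$ are extended by zero in convolutions and Fourier transforms.

**Theorem 1.** *Let $e_1$ and $e_2$ be uncorrelated, with covariances $K_1(t-x)$ and $K_2(t-x)$, where $K_1$ and $K_2$ are continuous positive definite functions on $\mathbb R$. Suppose that $\int_\tau u\,(K_2*u)>0$ for every nonzero $u\in L^2(\tau)$. Then model (1) has no bounded BLUE.*

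The condition on $K_2$ holds whenever its spectral measure has a nonzero absolutely continuous part. All exponential, Matérn, Gaussian and triangular kernels are covered.

**Remark 1.** Stationarity cannot be dropped. Take uncorrelated errors on $[0,\pi]$ with covariances $\sum_k\lambda_k\cos kt\cos kx$ and $\sum_k\lambda_k\sin kt\sin kx$, where the $\lambda_k$ are positive and summable. Then $R$ preserves $JH^1$, so $U=J^*\mathbf e$ and $\widehat{\boldsymbol\beta}$ is a bounded BLUE.

### 3.2. Errors of Matérn type

We write $\hat g(\omega)=\int e^{-i\omega t}g(t)\,dt$, and $M(D)$ for the Fourier multiplier with symbol $M$. Spectral densities are Fourier transforms of covariance functions. The sign $\lesssim$ denotes an inequality up to a constant.

**Definition 2.** The errors are *of Matérn type with index $\nu\ge1/2$* if $\mathbf e$ has the covariance of a bivariate stationary process on $\mathbb R$, and the spectral densities $f_1,f_2,f$ of $e_1$, $e_2$ and $e_2-e_1'$ exist and satisfy the following conditions.

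1. The density $f$ is positive and smooth, and $|f^{(k)}(\omega)|\lesssim(1+|\omega|)^{1-2\nu-k}$ for each $k\ge0$.
2. For some $c>0$, $f(\omega)\sim c|\omega|^{1-2\nu}$ as $|\omega|\to\infty$.
3. We have $f_1+f_2\lesssim(1+\omega^2)^{-1}$ and $f_2\lesssim f$.

The main example has Matérn marginals
$$f_j(\omega)=c_j(\ell_j^{-2}+\omega^2)^{-\nu_j-1/2},\qquad \nu_1,\nu_2\ge\tfrac12,\tag{3}$$
and any even cross-covariance function, possibly zero. Then $f=f_2+\omega^2f_1$ and $\nu=\min(\nu_1,\nu_2+1)$.

Put $s=\nu+1/2\ge1$. For a closed interval $I$ and real $k$, let $H^k_I$ be the space of real distributions in $H^k(\mathbb R)$ supported in $I$. Test functions supported in the interior of $I$ are dense in it, and $H^1_\tau=H_0^1$. We use the norms
$$\|g\|_k^2=\frac1{2\pi}\int(1+\omega^2)^k|\hat g|^2,\qquad \|g\|_f^2=\frac1{2\pi}\int f|\hat g|^2 .$$
The norms $\|\cdot\|_f$ and $\|\cdot\|_{1-s}$ are equivalent, and $Ez(g)^2=\|g\|_f^2$. Hence $z$ extends to an isometry of $(H_\tau^{1-s},\|\cdot\|_f)$ onto $\mathcal Z$. Define $\Gamma:\mathbf L^2\to H_\tau^{1-s}$ by
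$$Pe(u)=z(\Gamma u).$$

The optimal weight $\Gamma u$ has one leading singularity at each endpoint. To describe it, let $\Phi$ be the outer (causal) factor of $f=|\Phi|^2$, recalled in Appendix A.2. Choose a test function $\chi$ on $(-T/4,T/4)$ equal to one near $0$, and put
$$\sigma_0=\Phi(D)^{-1}\big(e^{-t}1_{t>0}\big),\qquad \sigma=\chi\sigma_0 .$$
Reflection is denoted by $\check g(t)=g(T-t)$.

**Lemma 2.** *For errors of Matérn type there are unique $v_0,v_T\in H^1$ and a bounded operator $\Gamma_1:\mathbf L^2\to H_\tau^{2-s}$ such that*
$$\Gamma u=\langle Jv_0,u\rangle\,\sigma+\langle Jv_T,u\rangle\,\check\sigma+\Gamma_1u .\tag{4}$$

We call $v_0$ and $v_T$ the *boundary functions*.

**Theorem 2.** *For errors of Matérn type the following are equivalent.*

a) *Model (1) has a closed BLUE.*

b) *$v_0=v_T=0$.*

c) *The curve error $e_1$ is uncorrelated with $\mathcal Z$.*

d) *Least squares on the curves alone is a closed BLUE.*

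*All four statements fail if the cross-covariance function is even, and in particular if the two errors are uncorrelated.*

## 4. Practical considerations: the cost of stability

It is enough to consider estimators based on $Y$; see Remark 2. A bounded operator $C:\mathbf L^2\to H^1$ gives an unbiased estimator of $\theta$ exactly when $CJ=I$. Let
$$\mathcal V(L)=\inf\big\{E\|CY-\theta\|_{H^1}^2:\ CJ=I,\ \|C\|\le L\big\}.$$
Let $\mu_1,\mu_2$ be the eigenvalues of the Gram matrix of $v_0,v_T$ in $H^1$, and put
$$\kappa=\frac{c^{-1/(2\nu+1)}}{\sin\big(\pi/(2\nu+1)\big)} .$$

**Theorem 3.** *For errors of Matérn type, as $L\to\infty$,*
$$\mathcal V(L)=V(I)+(\Lambda+o(1))\,L^{-1/\nu},\qquad \Lambda=2\nu\sum_{j=1}^2\Big(\frac{\kappa\mu_j}{2\nu+1}\Big)^{1+1/(2\nu)} .$$
*The constant $\Lambda$ is positive unless the statements of Theorem 2 hold.*

The same singularities limit nonlinear and biased estimators. Suppose that we observe $Y^\epsilon=Y+\epsilon\dot W$, where $\dot W$ is an independent standard Gaussian white noise on $\mathbf L^2$. For a Hilbert–Schmidt operator $O$ defined on $H^1$, let
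$$\mathcal M_\epsilon(O)=\inf_{\widehat O}\ \sup_{\theta\in H^1}E\|\widehat O(Y^\epsilon)-O\theta\|^2,$$
where the infimum is over all measurable estimators. Point evaluations and the embedding of $H^1$ into $L^2$ are examples of such operators.

**Theorem 4.** *For Gaussian errors of Matérn type and Hilbert–Schmidt $O$, as $\epsilon\to0$,*
$$\mathcal M_\epsilon(O)=V(O)+\kappa\big(\|Ov_0\|^2+\|Ov_T\|^2+o(1)\big)\,\epsilon^{2/(2\nu+1)} .$$
*For the $L^2$ loss, the coefficient is positive unless the statements of Theorem 2 hold.*

For comparison, the noise raises the risk of functional least squares by only $\epsilon^2\|O\|_{HS}^2$. For independent Matérn errors with $\nu_1=\nu_2=5/2$, the excess minimax $L^2$ risk has order $\epsilon^{1/3}$. Asymptotically, halving it requires a noise variance 64 times smaller.

**Remark 2.** The variables $y_{ij}^\perp=y_{ij}-m_iY/|m|^2$ are uncorrelated with $Y$, because $\operatorname{Cov}(y_{ij},Y)=m_iR/|m|^2$. In the submodel
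$$\boldsymbol\beta=(F^TF)^{-1}\gamma\,\theta/|m|^2,\qquad\theta\in H^1,\tag{5}$$
they are centred and their law is free of $\theta$. Replacing each $y_{ij}$ by $m_iY/|m|^2$ is an orthogonal projection of the data. For a bounded unbiased estimator of $\theta$, it preserves unbiasedness and increases neither variance nor norm. So $\mathcal V(L)$ is also the optimum in model (1) under the norm bound $L|m|/\sqrt r$.

For Gaussian data, $Y$ is sufficient in (5), and the same argument applies after noise is added. So Theorem 4 also gives the minimax risk when each $y_{ij}$ carries independent white noise of level $\epsilon\sqrt r/|m|$.

## 5. An example

Let $e_1,e_2$ be independent Ornstein–Uhlenbeck processes with covariance $K(t)=e^{-|t|}/2$. Then $f\equiv1$, $\nu=1/2$ and $\kappa=1$. On $\tau$ we have $\Gamma(u_1,u_2)=K*u_2-K'*u_1$, and the two coefficients in (4) are the values of this function at $0$ and $T$. Hence
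$$v_0(t)=-\tfrac12e^{-t},\qquad v_T(t)=\tfrac12e^{t-T},\qquad \mu_1=\mu_2=\tfrac14(1-e^{-2T}).$$
An integration by parts gives
$$\theta^*(t)=(K*Y_1)(t)-(K'*Y_2)(t)+\tfrac12e^{-t}\,Y_1(0)+\tfrac12e^{t-T}\,Y_1(T).$$
A narrow spike of height one in $Y_1$ at $t=0$ is arbitrarily small in $L^2$, yet it moves the whole estimate by about $e^{-t}/2$. This is the failure of closedness. Theorems 3 and 4, the latter for the $L^2$ loss, read
$$\mathcal V(L)-V(I)\sim\frac{(1-e^{-2T})^2}{32L^2},\qquad \mathcal M_\epsilon(O)-V(O)\sim\frac{1-e^{-2T}}4\,\epsilon .$$

## 6. Summary

Combining curves and derivatives leads to a well-defined Gauss–Markov bound. Under the stationarity, uncorrelatedness and nondegeneracy assumptions of Theorem 1, no bounded estimator reaches it. For errors of Matérn type, no closed estimator reaches it unless the derivatives bring no gain. In that class the obstruction is carried by two boundary functions. They determine the exact asymptotic price of a norm constraint and, for Gaussian errors, of measurement noise. Closed estimators and rates outside this class are not treated here.

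## Appendix A. Proofs

*Proof of Lemma 1.* By Remark 2, a continuous functional $\xi=\sum\langle u_{ij},y_{ij}\rangle$ can be written as
$$\xi=\langle u,Y\rangle+\xi^\perp,\qquad u=\sum_{i,j}m_iu_{ij}/|m|^2,\tag{6}$$
where $\xi^\perp$ is uncorrelated with $Y$. In the submodel (5), $E\xi=\langle J^*u,\theta\rangle$.

Let $\mathbf B=\mathbf C(y)$ be closed and unbiased. Let $\mathcal D$ be the set of $\mathbf a\in(H^1)^p$ for which $\langle\mathbf a,\mathbf C\,\cdot\rangle$ extends to a continuous functional. If $\mathbf v\perp\mathcal D$, then $(0,\mathbf v)$ lies in the double orthogonal complement of the graph of $\mathbf C$, so $\mathbf v=0$. Thus $\mathcal D$ is dense. It is the whole space if $\mathbf C$ is bounded.

Part a). Let $\mathcal N\supseteq\mathcal Z$ be the mean-square closure of the continuous functionals that have mean zero for all $\boldsymbol\beta$. For such a functional, $J^*u=0$ in (6), so $U$ is uncorrelated with $\mathcal N$. The variable $\langle\mathbf a,\mathbf B-\widehat{\boldsymbol\beta}\rangle$ belongs to $\mathcal N$ for $\mathbf a\in\mathcal D$, and hence for all $\mathbf a$. Therefore all coordinates of $\gamma^T\mathbf B-\theta-U$ lie in $\mathcal N$, which proves the inequality.

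Part b). Let $\mathbf B$ be a BLUE, $\mathbf a\in\mathcal D$ and $g\in H_0^1$. The estimators $\mathbf B+t\,z(g)\mathbf a$ are unbiased, belong to the same class and have the same domain. Their total variance is minimal at $t=0$, so $\xi=\langle\mathbf a,\mathbf B\rangle$ is uncorrelated with $z(g)$. In (6) this means $e(u)\perp\mathcal Z$. Unbiasedness in (5) gives
$$J^*u=\gamma^T(F^TF)^{-1}\mathbf a/|m|^2 .$$
So $\mathcal A$ contains the image of $\mathcal D$ under a continuous map of $(H^1)^p$ onto $H^1$. ∎

### A.1. Proof of Theorem 1

The first lemma is an integration by parts without boundary terms.

**Lemma 3.** *Let $K$ be real, continuous and positive definite, and let $u,v\in L^2(\tau)$. If the restrictions of $K*u$ and $K*v$ to $\tau$ belong to $C^1(\tau)$, then*
$$\int_\tau v\,(K*u)'=-\int_\tau u\,(K*v)' .$$

*Proof.* Put $X=K*u$ and
$$\Psi_{u,v}(\delta)=\int_\tau X(t+\delta)v(t)\,dt,\qquad \Delta(\delta)=\sup_{t\in\mathbb R}|X(t+\delta)-X(t)|.$$
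The set of $t\in\tau$ with $t+\delta\notin\tau$ has length at most $|\delta|$, so the integral of $|v|$ over it is $o(|\delta|^{1/2})$. Hence, as $\delta\to0$ from either side,
$$\Psi_{u,v}(\delta)-\Psi_{u,v}(0)=\delta\int_\tau X'v+o(|\delta|)+\Delta(\delta)\,o(|\delta|^{1/2}).\tag{7}$$
Positive definiteness gives $|K*d(t)|^2\le K(0)\int d\,(K*d)$. With $d=u(\cdot+\delta)-u$, this becomes
$$\Delta(\delta)^2\le K(0)\big[2\Psi_{u,u}(0)-\Psi_{u,u}(\delta)-\Psi_{u,u}(-\delta)\big].$$
Insert (7) with $v=u$. The linear terms cancel, leaving $\Delta^2\le o(|\delta|)+\Delta\,o(|\delta|^{1/2})$. So $\Delta=o(|\delta|^{1/2})$, and (7) yields $\Psi_{u,v}'(0)=\int_\tau X'v$. The same holds with $u$ and $v$ exchanged. Since $\Psi_{u,v}(\delta)=\Psi_{v,u}(-\delta)$, the result follows. ∎

**Lemma 4.** *Let $A$ be a bounded operator on $H^k_\tau$ such that $(A\varphi)'=A\varphi'$ on $\mathbb R$ for all $\varphi\in C_c^\infty(0,T)$. Then $A$ is a multiple of the identity.*

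*Proof.* Complexify, and let $l_w(g)=\langle g,e^{wt}\rangle$ be the distributional pairing, for $w\in\mathbb C$. We have
$$l_w\big(A(\varphi'+w\varphi)\big)=l_w\big((A\varphi)'+wA\varphi\big)=0 .$$
So the distribution $d=l_w\circ A$ solves $d'=wd$ on $(0,T)$. By density, $l_w\circ A=\varrho(w)l_w$ for a scalar with $|\varrho(w)|\le\|A\|$. Locally $\varrho(w)=l_w(A\varphi)/l_w(\varphi)$ for a suitable $\varphi$, so $\varrho$ is entire. By Liouville's theorem it is constant. The functionals $l_w$ separate points, so $A=\varrho I$. ∎

Suppose now that a bounded BLUE exists. We reach a contradiction in two steps.

**First step.** *There is a bounded operator $A:L^2(\tau)\to H_0^1$ such that $g=A\varphi$ solves*
$$(K_1*g)''=K_2*(g-\varphi)\quad\text{on }(0,T).\tag{8}$$

By Lemma 1, $J^*(0,\varphi)\in\mathcal A$. So there is $g\in H_0^1$ with $e(0,\varphi)-z(g)\perp\mathcal Z$, that is,
$$-\int\psi'\,(K_1*g')+\int\psi\,K_2*(\varphi-g)=0,\qquad\psi\in H_0^1 .$$
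This is (8). The solution is unique, because $Ez(g)^2\ge\int g\,(K_2*g)>0$ for $g\neq 0$. It therefore depends linearly on $\varphi$, and the closed graph theorem gives boundedness.

**Second step.** *The operator $A$ commutes with differentiation.*

Let $\varphi\in C_c^\infty(0,T)$ and $u=(A\varphi)'-A\varphi'\in L^2(\tau)$. Differentiate (8) and subtract the corresponding equation for $\varphi'$. This gives
$$(K_1*u)''=K_2*u\quad\text{on }(0,T),$$
so $K_1*u\in C^2(\tau)$. Now let $g=Au$. By (8), $K_1*g'\in C^1(\tau)$. Lemma 3 and $g(0)=g(T)=0$ give
$$\int u\,K_2*(g-u)=\int u\,(K_1*g')'=-\int g'\,(K_1*u)'=\int g\,(K_2*u).$$
Hence $\int u\,(K_2*u)=0$, and $u=0$.

By Lemma 4 with $k=0$, $A$ is a multiple of the identity on $L^2(\tau)$. Its range lies in $H_0^1$, so $A=0$. Then (8) says that $K_2*\varphi=0$ on $\tau$ for all $\varphi$, contrary to the hypothesis. ∎

### A.2. Proofs of Lemma 2 and Theorem 2

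We use two standard facts. Write $H^k_+=H^k_{[0,\infty)}$.

**Factorization** (Dym and McKean, 1976, Chapter 2). Let $M$ be even and bounded above and below by positive multiples of $(1+\omega^2)^d$. There is an outer function $\Phi$ in the lower half-plane with $|\Phi|^2=M$ on $\mathbb R$ and
$$\Phi(-i)=\exp\Big(\frac1{2\pi}\int\frac{\log M(\omega)}{1+\omega^2}\,d\omega\Big).\tag{9}$$
It is the product of $(1+i\omega)^d$ and a bounded outer function with bounded inverse. The operators $\Phi(D)$ and $\bar\Phi(D)$ are real isomorphisms $H^k(\mathbb R)\to H^{k-d}(\mathbb R)$. The first and its inverse preserve support in $[0,\infty)$. The second and its inverse preserve support in $(-\infty,0]$.

**Commutators** (Taylor, 1981, Chapter II). Suppose that $|M^{(j)}|\lesssim(1+|\omega|)^{d-j}$ for each $j\ge0$, and that $\zeta$ is smooth and bounded together with its derivatives. Then $[M(D),\zeta]$ is bounded from $H^k(\mathbb R)$ to $H^{k-d+1}(\mathbb R)$.

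If $\zeta$ has compact support, this commutator $N$ is compact from $H^k(\mathbb R)$ to $H^{k-d}(\mathbb R)$. Indeed, $N=N\zeta_1+\zeta_1N(1-\zeta_1)$ for a test function $\zeta_1$ equal to one on the support of $\zeta$, and Rellich's theorem applies to both terms. We use this for $M=f$, $\sqrt f$ and $\sqrt{1+\omega^2}$.

*Proof of Lemma 2.* For $\psi\in H^1_+$,
$$\langle\sigma_0,\psi\rangle_f=\int_0^\infty e^{-t}\,\Phi(D)\psi\,dt=\Phi(-i)\int_0^\infty e^{-t}\psi\,dt.\tag{10}$$
Thus $f(D)\sigma_0=\Phi(-i)e^{-t}$ on $(0,\infty)$. With $\zeta=(1-\chi)1_{t>0}$, we get
$$f(D)(\zeta\sigma_0)=\zeta f(D)\sigma_0+[f(D),\zeta]\sigma_0\in H^s(\mathbb R).$$
Consequently
$$\sigma_0-\sigma=\zeta\sigma_0\in H_+^{2-s}.\tag{11}$$
On the other hand $\sigma_0\notin H_+^{2-s}$, since $e^{-t}1_{t>0}\notin H^1(\mathbb R)$. As $\sigma$ and $\check\sigma$ have disjoint supports, they are linearly independent modulo $H_\tau^{2-s}$.

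Let $g=\Gamma u$. The spectral representation gives $E[e(u)z(\psi)]=\int q\psi$, where
$$|\hat q|\le\sqrt f\,\big(\sqrt{f_1}\,|\hat u_1|+\sqrt{f_2}\,|\hat u_2|\big).$$
So $f(D)g=q$ on $(0,T)$, and $\|q\|_s+\|g\|_{1-s}\lesssim\|u\|$.

Choose a test function $\chi_0$ on $(-\infty,T)$ with $\chi_0+\check\chi_0=1$ near $\tau$. Put
$$q_0=\chi_0q+[f(D),\chi_0]g\in H^s(\mathbb R),\qquad w=\bar\Phi(D)^{-1}q_0\in H^1(\mathbb R).$$
The distribution $f(D)(\chi_0g)-q_0=\chi_0(f(D)g-q)$ is supported in $(-\infty,0]$. Applying $\bar\Phi(D)^{-1}$ shows that the same is true of $\Phi(D)(\chi_0g)-w$. Since $\Phi(D)(\chi_0g)\in L^2(0,\infty)$,
$$\Phi(D)(\chi_0g)=w1_{t>0}=w(0)e^{-t}1_{t>0}+w_1,\qquad w_1\in H^1_+ .$$
By (11), $\chi_0g-w(0)\sigma\in H_\tau^{2-s}$. Its norm and $|w(0)|$ are $\lesssim\|u\|$. Reflection gives the analogous statement for $\check\chi_0g$.

Adding the two, we obtain a unique decomposition $\Gamma u=b_0(u)\sigma+b_T(u)\check\sigma+\Gamma_1u$, with $b_0,b_T,\Gamma_1$ linear and bounded. If $u=(g',g)$ with $g\in H_0^1$, then $\Gamma u=g\in H_\tau^{2-s}$, because $s\ge1$. So $b_0$ and $b_T$ vanish on $\ker J^*$, and they are represented by elements of $JH^1$. ∎

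*Proof of Theorem 2.*

a) ⇒ b). If $e(u)\perp\mathcal Z$, then $\Gamma u=0$, so $J^*u$ is orthogonal to $v_0$ and $v_T$. By Lemma 1, such elements $J^*u$ are dense.

b) ⇒ c). Now $\Gamma$ maps into $H_\tau^{2-s}$, so $(\Gamma u)'\in H_\tau^{1-s}$. Let $u$ and $\psi$ be smooth with compact support in $(0,T)$. By stationarity,
$$\langle\Gamma(u'),\psi\rangle_f=E[e(u')z(\psi)]=-E[e(u)z(\psi')]=\langle(\Gamma u)',\psi\rangle_f .$$
Hence $\Gamma(u')=(\Gamma u)'$.

Since $f_2\lesssim f$, we have $\|\Gamma(0,\varphi)\|_f^2\le Ee(0,\varphi)^2\lesssim\|\varphi\|_f^2$. So $\varphi\mapsto\Gamma(0,\varphi)$ extends to a bounded operator on $H_\tau^{1-s}$. By Lemma 4 it equals $\varrho I$ for a constant $\varrho$. For a test function $\varphi$ on $(0,T)$, the identity $\Gamma(\varphi',\varphi)=\varphi$ then gives
$$\big(\Gamma(\varphi,0)\big)'=(1-\varrho)\varphi .$$
The left side is the derivative of a compactly supported distribution, so its integral is zero. Therefore $\varrho=1$ and $\Gamma(\varphi,0)=0$, which is c).

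c) ⇒ d). For $\varphi\in L^2(\tau)$, the couples $JJ^*(\varphi,0)$ and $(\varphi,0)$ differ by an element of $\ker J^*$. Hence
$$\int\varphi\,U=\langle J^*(\varphi,0),U\rangle_{H^1}=(I-P)\,e(\varphi,0)=\int\varphi\,e_1 .$$
So $e_1=U$ almost surely, for every $\gamma$. Least squares on the curves is continuous into $(L^2)^p$, and hence closed into $(H^1)^p$ on its maximal domain. It attains the bound of Lemma 1.

The implication d) ⇒ a) is trivial.

Finally, suppose that the cross-covariance is even. Then $E[e(g',0)e(0,g)]=0$ for $g\in H_0^1$, and $f=f_2+\omega^2f_1$. We have
$$E[e(g',0)z(g)]=\frac1{2\pi}\int\omega^2f_1|\hat g|^2 ,$$
which is positive for $g\ne0$ as soon as $f_1$ is not almost everywhere zero. Thus c) fails. The last sentence of Theorem 2 needs this proviso: it excludes the trivial case $e_1=0$ of error-free curves. The proviso always holds in (3). ∎

### A.3. A penalized approximation problem

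Put $\vartheta=1/(2s)=1/(2\nu+1)$ and $h=h(\lambda)=\kappa\lambda^\vartheta$, so that $\lambda=o(h)$ as $\lambda\to0$. For $I=\tau$ or $I=[0,\infty)$ and $g\in H_I^{1-s}$, let
$$Q_I(\lambda;g)=\min_{\psi\in H^1_I}\big(\|g-\psi\|_f^2+\lambda\|\psi\|_1^2\big).$$
This is the squared distance of $(g,0)$ from the subspace $\{(\psi,\psi)\}$ in the Hilbert space $H_I^{1-s}\times H_I^1$ with squared norm $\|\cdot\|_f^2+\lambda\|\cdot\|_1^2$. In particular, $\sqrt{Q_I}$ is a Hilbert seminorm in $g$. We write $Q_+$ for the half-line.

**Lemma 5.** *For errors of Matérn type, the following hold as $\lambda\to0$.*

a) *There are $\psi_\lambda\in H^1_{[0,T/3]}$ with*
$$\|\sigma-\psi_\lambda\|_f^2\sim(1-\vartheta)h,\qquad \lambda\|\psi_\lambda\|_1^2\sim\vartheta h,\qquad \langle\sigma-\psi_\lambda,\check\sigma-\check\psi_\lambda\rangle_f=o(h).$$

b) *Uniformly in $a\in H^1$,*
$$Q_\tau(\lambda;\Gamma Ja)=h\big(\langle v_0,a\rangle^2+\langle v_T,a\rangle^2+o(1)\|a\|^2\big).$$

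*Proof.* The proof has four steps.

**First step.** *For small $\eta>0$ there are linear maps $S_\eta:H_I^{2-s}\to H_I^1$ with*
$$\|g-S_\eta g\|_f\lesssim\eta\|g\|_{2-s},\qquad\|S_\eta g\|_1\lesssim\eta^{1-s}\|g\|_{2-s}.\tag{12}$$
*For an orthonormal basis $(g_l)$ of $H_\tau^{2-s}$ they also satisfy*
$$\sum_l\|g_l-S_\eta g_l\|_f^2\lesssim\eta .\tag{13}$$

Let $\Theta$ be a smooth probability density supported in $[0,1]$, and let $\Theta_\eta=\eta^{-1}\Theta(\cdot/\eta)$. On the half-line take $S_\eta g=\Theta_\eta*g$. On $\tau$ take
$$S_\eta g=\Theta_\eta*(\chi_0g)+\Theta_\eta(-\,\cdot)*(\check\chi_0g),$$
which is supported in $\tau$ for small $\eta$. Then (12) follows from
$$|1-\hat\Theta(\eta\omega)|\lesssim\min(1,\eta|\omega|),\qquad(1+|\omega|)^{s-1}|\hat\Theta(\eta\omega)|\lesssim\eta^{1-s}.$$
Bessel's inequality gives
$$\sum_l|\widehat{\chi_0g_l}(\omega)|^2\le\|\chi_0e^{-i\omega\,\cdot}\|_{s-2}^2\lesssim(1+\omega^2)^{s-2},$$
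and likewise for $\check\chi_0$. So the sum in (13) is $\lesssim\int\min(1,\eta^2\omega^2)(1+\omega^2)^{-1}d\omega\lesssim\eta$.

Taking $\eta=\lambda^\vartheta$ in (12) gives
$$Q_I(\lambda;g)\lesssim h^2\|g\|_{2-s}^2 .\tag{14}$$

**Second step.** *On the half-line, $Q_+(\lambda;\sigma)\sim h$.*

Let $\Phi_\lambda$ be the outer factor of $f+\lambda(1+\omega^2)$, and let $\rho=\Phi(-i)/\Phi_\lambda(-i)$. As $\psi$ ranges over $H^1_+$, the function $w=\Phi_\lambda(D)\psi$ ranges over $L^2(0,\infty)$. By (10) and its analogue for $\Phi_\lambda$,
$$\|\sigma_0-\psi\|_f^2+\lambda\|\psi\|_1^2=\tfrac12-2\rho\int_0^\infty e^{-t}w\,dt+\|w\|_0^2 .$$
Hence $Q_+(\lambda;\sigma_0)=(1-\rho^2)/2$. By (9),
$$-\log\rho=\frac1{2\pi}\int\log\Big(1+\frac{\lambda(1+\omega^2)}{f(\omega)}\Big)\frac{d\omega}{1+\omega^2}.$$
The range $|\omega|\le1$ contributes $O(\lambda)$. On the rest, substitute $\omega=(c/\lambda)^\vartheta x$ and use dominated convergence:
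$$-\log\rho\sim\frac{(\lambda/c)^\vartheta}{\pi}\int_0^\infty\frac{\log(1+x^{2s})}{x^2}\,dx=\frac{(\lambda/c)^\vartheta}{\sin\pi\vartheta}=h .$$
So $Q_+(\lambda;\sigma_0)\sim h$. By (11) and (14), the same holds for $\sigma$.

**Third step.** *Proof of a).*

Let $\phi_\lambda$ attain $Q_+(\lambda;\sigma)$, and put $d_\lambda=\sigma-\phi_\lambda$. For every $t>0$,
$$Q_+(t\lambda;\sigma)\le Q_+(\lambda;\sigma)+(t-1)\lambda\|\phi_\lambda\|_1^2 .$$
So each limit point $x$ of the bounded quantity $\lambda\|\phi_\lambda\|_1^2/h$ satisfies $t^\vartheta-1\le(t-1)x$ for all $t>0$. This forces $x=\vartheta$. Therefore
$$\lambda\|\phi_\lambda\|_1^2\sim\vartheta h,\qquad\|d_\lambda\|_f^2\sim(1-\vartheta)h.$$

For fixed $\psi\in H_+^1$, the normal equation gives $\langle d_\lambda,\psi\rangle_f=\lambda\langle\phi_\lambda,\psi\rangle_1=O(\sqrt{\lambda h})$. Hence $d_\lambda/\sqrt h\to0$ weakly in $H_+^{1-s}$. Moreover $\sqrt{\lambda/h}\,\phi_\lambda$ is bounded in $H^1_+$ and tends to zero in $H_+^{1-s}$, so it tends to zero weakly in $H_+^1$.

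Take a test function $0\le\chi_1\le1$ on $(-T/3,T/3)$, equal to one near the support of $\sigma$. Put $\psi_\lambda=\chi_1\phi_\lambda$, so that $\sigma-\psi_\lambda=\chi_1d_\lambda$. The commutators of $\chi_1$ with $\sqrt f(D)$ and $\sqrt{1+D^2}$ are compact. The two weak limits therefore give
$$\|\sigma-\psi_\lambda\|_f\le\|d_\lambda\|_f+o(\sqrt h),\qquad\sqrt\lambda\,\|\psi_\lambda\|_1\le\sqrt\lambda\,\|\phi_\lambda\|_1+o(\sqrt h).$$
The squares of the left sides add up to at least $Q_+(\lambda;\sigma)\sim h$. So both inequalities are asymptotic equalities.

Finally, let $\chi_2$ be a test function equal to one near $[0,T/3]$ and to zero near $[2T/3,T]$. Then
$$\langle\sigma-\psi_\lambda,\check\sigma-\check\psi_\lambda\rangle_f=\big\langle[f(D),\chi_2]\chi_1d_\lambda,\ \check\sigma-\check\psi_\lambda\big\rangle=o(h),$$
because the commutator is compact from $H^{1-s}(\mathbb R)$ to $H^{s-1}(\mathbb R)$.

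**Fourth step.** *Proof of b).*

We have $Q_\tau(\lambda;\sigma)\ge Q_+(\lambda;\sigma)\sim h$, while the residual $(\sigma-\psi_\lambda,-\psi_\lambda)$ has squared norm $h+o(h)$. By Pythagoras' theorem, it lies within $o(\sqrt h)$ of the optimal residual for $\sigma$ on $\tau$. The same is true after reflection. By a) and the disjointness of the supports of $\psi_\lambda$ and $\check\psi_\lambda$, the inner product of the two residuals is $o(h)$.

The optimal residual depends linearly on $g$. Hence, uniformly in $(x_0,x_T)\in\mathbb R^2$,
$$Q_\tau(\lambda;x_0\sigma+x_T\check\sigma)=(1+o(1))\,h\,(x_0^2+x_T^2).$$
Now use (4) with $u=Ja$, and apply (14) to $\Gamma_1Ja$. ∎

### A.4. Proofs of Theorems 3 and 4

The solutions of $J^*u=a$ are $u=Ja-(g',g)$ with $g\in H_0^1$. For them,
$$\|u\|^2=\|a\|^2+\|g\|_1^2,\qquad\langle u,Ru\rangle=E\langle a,U\rangle^2+\|\Gamma Ja-g\|_f^2 .\tag{15}$$

*Proof of Theorem 3.* The condition $CJ=I$ means that $C^*a=Ja-((Ga)',Ga)$ for a bounded operator $G:H^1\to H_0^1$. By (15), $\|C\|^2=1+\|G\|^2$ and
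$$E\|CY-\theta\|^2-V(I)=\sum_l\|\Gamma Ja_l-Ga_l\|_f^2\tag{16}$$
for every orthonormal basis $(a_l)$ of $H^1$.

Choose a basis of eigenvectors of $v_0\otimes v_0+v_T\otimes v_T$, in which $a_1,a_2$ have eigenvalues $\mu_1,\mu_2$. The two vectors $(\langle v_0,a_j\rangle,\langle v_T,a_j\rangle)$, $j=1,2$, are orthogonal in $\mathbb R^2$ and have squared lengths $\mu_j$. The other $a_l$ are orthogonal to $v_0$ and $v_T$. Below, $j$ runs over the indices with $\mu_j>0$. Define $\lambda_j$ by $\vartheta\mu_jh(\lambda_j)=\lambda_jL^2$. Then $\lambda_j\to0$ and
$$(1-\vartheta)\mu_jh(\lambda_j)=2\nu\,(\vartheta\kappa\mu_j)^{1+1/(2\nu)}L^{-1/\nu}.\tag{17}$$

*Lower bound.* If $\|C\|\le L$, then $\|Ga_j\|_1\le L$. By Lemma 5 b),
$$\|\Gamma Ja_j-Ga_j\|_f^2\ge Q_\tau(\lambda_j;\Gamma Ja_j)-\lambda_jL^2=(1-\vartheta+o(1))\mu_jh(\lambda_j).$$
Sum over $j$, and use (16) and (17).

*Upper bound.* Put $\eta=L^{-1/(s-3/4)}$ and
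$$Ga=\sum_j\langle a,a_j\rangle\Big(\langle v_0,a_j\rangle\psi_{\lambda_j}+\langle v_T,a_j\rangle\check\psi_{\lambda_j}\Big)+S_\eta\Gamma_1Ja .$$
The functions in parentheses are orthogonal in $H^1$, because their coefficient vectors are orthogonal, reflection is an isometry, and the supports at the two ends are disjoint. Their squared norms are $\mu_j\|\psi_{\lambda_j}\|_1^2\sim L^2$. By (12), the last term has operator norm $O(\eta^{1-s})=o(L)$. Thus $\|C\|\le(1+o(1))L$.

By (4), $\Gamma J-G$ is the sum of a finite-rank operator and $(I-S_\eta)\Gamma_1J$. By Lemma 5 a) and (17), the first has squared Hilbert–Schmidt norm $(\Lambda+o(1))L^{-1/\nu}$. By (13), the second has squared Hilbert–Schmidt norm $O(\eta)=o(L^{-1/\nu})$. So (16) equals $(\Lambda+o(1))L^{-1/\nu}$. Apply this construction with $(1-\delta)L$ in place of $L$, and let $\delta\to0$.

The last assertion holds because $\Lambda=0$ exactly when $v_0=v_T=0$. ∎

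*Proof of Theorem 4.* Let $R_\epsilon=R+\epsilon^2I$ and $\Sigma=(J^*R_\epsilon^{-1}J)^{-1}$. Both operators are bounded and have bounded inverses. Since $O$ is Hilbert–Schmidt, the estimator $O\Sigma J^*R_\epsilon^{-1}Y^\epsilon$ is well defined. Its risk is constant and equal to $\operatorname{tr}(O\Sigma O^*)$.

Conversely, restrict $\theta$ to a finite-dimensional subspace $\mathcal S$. The result is a Gaussian shift experiment whose information is the compression of $\Sigma^{-1}$ to $\mathcal S$. Let $\Sigma_{\mathcal S}$ be the inverse of this compression, extended by zero. The Bayes risks for the priors $N(0,tI_{\mathcal S})$ tend to $\operatorname{tr}(O\Sigma_{\mathcal S}O^*)$ as $t\to\infty$. Along an increasing sequence of subspaces with dense union,
$$\langle a,\Sigma_{\mathcal S}a\rangle=\sup_{x\in\mathcal S}\big(2\langle a,x\rangle-\langle x,\Sigma^{-1}x\rangle\big)\ \uparrow\ \langle a,\Sigma a\rangle .$$
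Monotone convergence gives $\mathcal M_\epsilon(O)=\operatorname{tr}(O\Sigma O^*)$.

By (15),
$$\langle a,\Sigma a\rangle=\min_{J^*u=a}\langle u,R_\epsilon u\rangle=E\langle a,U\rangle^2+\epsilon^2\|a\|^2+Q_\tau(\epsilon^2;\Gamma Ja).$$
Sum this identity as $a$ runs through the images under $O^*$ of an orthonormal basis. Lemma 5 b) is uniform in $a$, the sum of the $\|a\|^2$ is $\|O\|_{HS}^2<\infty$, and $\epsilon^2=o(h(\epsilon^2))$. Therefore
$$\mathcal M_\epsilon(O)=V(O)+h(\epsilon^2)\big(\|Ov_0\|^2+\|Ov_T\|^2+o(1)\big).$$
The embedding of $H^1$ into $L^2$ is injective, which gives the last assertion. ∎

## References

G. Aletti, C. May, C. Tommasi, Best estimation of functional linear models, *J. Multivariate Anal.* 151 (2016) 54–68; arXiv:1412.7332.

G. Corach, A. Maestripieri, D. Stojanoff, Oblique projections and Schur complements, *Acta Sci. Math. (Szeged)* 67 (2001) 337–356.

H. Dette, A. Pepelyshev, A. Zhigljavsky, The BLUE in continuous-time regression models with correlated errors, *Ann. Statist.* 47 (2019) 1928–1959; arXiv:1611.09804.

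H. Dym, H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.

G. I. Eskin, *Boundary Value Problems for Elliptic Pseudodifferential Equations*, American Mathematical Society, 1981.

U. Grenander, Stochastic processes and statistical inference, *Ark. Mat.* 1 (1950) 195–277.

G. Grubb, Integration by parts and Pohozaev identities for space-dependent fractional-order operators, *J. Differential Equations* 261 (2016) 1835–1879.

I. Klebanov, B. Sprungk, T. J. Sullivan, The linear conditional expectation in Hilbert space, *Bernoulli* 27 (2021) 2267–2299; arXiv:2008.12070.

A. Kneip, D. Liebl, On the optimal reconstruction of partially observed functional data, *Ann. Statist.* 48 (2020) 1692–1717; arXiv:1710.10099.

A. Mandelbaum, Linear estimators and measurable linear transformations on a Hilbert space, *Z. Wahrsch. Verw. Gebiete* 65 (1984) 385–397.

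T. D. Morley, A Gauss–Markov theorem for infinite-dimensional regression models with possibly singular covariance, *SIAM J. Appl. Math.* 37 (1979) 257–260.

M. L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*, Springer, 1999.

M. E. Taylor, *Pseudodifferential Operators*, Princeton University Press, 1981.

D. Winkle, Minimal-norm extensions of stationary kernels on subgroups of locally compact abelian groups and Gaussian conditioning, arXiv:2608.04853, 2026.
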